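# TWO BEHAVIORAL TOKENS SUFFICE FOR CONTINUOUS CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Behavioral tokenization replaces a continuous action space by a frozen bank of $K$ state-dependent actions, chosen before any reward is known. We ask how large $K$ must be to preserve the optimal value of every downstream task. Existing guarantees require exponentially many tokens in the number $m$ of actuators. We prove that **two** suffice. For a class of control-affine systems that includes underactuated torque-controlled robots, and for every $m\ge2$, one pair of Lipschitz tokens is $\varepsilon$-optimal for all Lipschitz rewards and initial states, provided that the time step and noise are small. The required precision and the complexity of the tokens are polynomial in the dimension and $1/\varepsilon$. We then determine how noise destroys this effect. For velocity commands under noise $\sigma$, the smallest bank has order $\varepsilon^{-m}\min(1,\sigma/\varepsilon)^{2(m-1)}$, up to an additive logarithm. Finally, exact maximizers of the maxi-mix-mini-com entropy objective can need exponentially many tokens on a system where two suffice.

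## 1 INTRODUCTION

A behavioral token is a feedback law that is applied for a single time step. Anonymous (2027) propose to learn a bank of such tokens without rewards, freeze it, and solve later tasks by choosing among its members. In their experiments, four tokens already control a humanoid with 17 actuators. They give no guarantee on downstream return, and they leave the choice of $K$ open. We study the question behind both gaps: *how many tokens does it take to retain the optimal value of every task?*

Previous answers come from covering arguments. General bounds for quantized policies decay as $K^{-1/m}$ (Saldi et al., 2013), and bang–bang control uses $2^m$ joint actions (Seyde et al., 2021). Allowing the actions to depend on the state has not improved this dependence. Sun et al. (2026) bound the value loss by how well the bank covers the one-step transitions, which again gives order $K^{-1/m}$ for a point mass. Dong et al. (2026) prove that even a state-dependent decoder needs at least $2^m$ symbols to track translations, if it must be able to continue from every error within its tolerance.

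These arguments ask the bank to be adequate at each state separately. But the downstream controller also influences which states are visited, and therefore which actions it is offered next. A displacement too small to affect the reward can change the offer completely.

Here we turn this observation into a construction. The fine digits of the actuated coordinates store an action. Both tokens execute the stored action, and the small difference between them lets the controller rewrite it. The difficulty is to do this while the body moves under a drift that its actuators may be unable to cancel, and with only polynomial precision.

We first prove that two tokens are universal whenever there are at least two actuators (Sec. 2). We then find the number of tokens required at a given noise level (Sec. 3). Finally, we draw consequences for entropy-based pretraining and show which costs of a small bank are unavoidable (Sec. 4).

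## 2 A UNIVERSAL BANK OF TWO TOKENS

We consider the system

$$dX_t=\big(f(X_t)+G(X_t)a_t\big)\,dt+\sigma\,dW_t,\qquad X_t\in\mathbb R^n,\quad a_t\in U\subset\mathbb R^m,\tag{1}$$

where $W$ is a standard Brownian motion. We write $\mathbb B$ for the closed Euclidean unit ball.

**Assumption A.** For some $L\ge1$:

1. $U$ is compact and convex, with $L^{-1}\mathbb B\subset U\subset L\mathbb B$.
2. $f$ and $G$ are bounded by $L$ and are $L$-Lipschitz.
3. There is a linear map $P:\mathbb R^n\to\mathbb R^m$ with $\|P\|\le1$ such that $A(x)=PG(x)$ is invertible and $\|A(x)^{-1}\|\le L$ for all $x$.

For a torque-controlled articulated body, let $P$ select the velocities of the actuated joints. Then $A$ is a principal submatrix of the inverse inertia matrix, so it is positive definite. Assumption A thus covers such bodies with Lipschitz forces, after a cutoff outside a bounded operating region. Any number of joints may be unactuated, and controllability is not assumed. We let $\kappa$ denote a Lipschitz constant of $x\mapsto f(x)+G(x)a$, uniform over $a\in U$.

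A *bank* is a list of Borel maps $\mu_1,\dots,\mu_K:\mathbb R^n\to U$. With time step $h>0$, the controller chooses an index $k$ at each time $jh$, using the observed history, and the action $\mu_k(X_{jh})$ is held for one step. We also allow $h=0$, meaning that $a_t=\mu_{k_t}(X_t)$ for an adapted index process, with weak solutions permitted.

A *task* consists of a horizon $T$ and 1-Lipschitz functions $r$ and $g$. Its return is

$$\mathbb E\Big[\int_0^T r(t,X_t,a_t)\,dt+g(X_T)\Big].$$

Let $V^*(x)$ be the supremum of the return from $x$ over all adapted $U$-valued controls, and $V^\mu(x)$ the supremum using the bank.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumption A hold with $m\ge2$, let $0<\varepsilon<1$, and put $N=(2nL/\varepsilon)^C$. There are two $N$-Lipschitz tokens $\mu_+,\mu_-:\mathbb R^n\to U$, with $|\mu_+-\mu_-|\le\varepsilon$ everywhere, such that*

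$$V^*(x)-V^\mu(x)\le\varepsilon\,(1+T)^2e^{\kappa T}\tag{2}$$

*for every task, every initial state $x$, and all $h,\sigma\in[0,1/N]$.*

*Each token can be evaluated with at most $N$ elementary operations and calls to $c=Pf$, $A^{-1}$ and the distance to $U$. Eq. 2 still holds if the tokens are built from estimates of $c$ and $A$ that obey the bounds in Assumption A and have uniform error at most $1/N$.*

*Proof.* See Appendix A.2.

Thus an accurate model of the actuated coordinates, which involves no rewards, is all that pretraining has to supply. Note also that rewards may depend on the action. Producing the right *average* action by rapid switching would therefore not prove the theorem. The executed action itself has to be close to the desired one most of the time.

### 2.1 Construction

We use a chain of parameters

$$\frac{\varepsilon}{2nL}\gg\beta\gg\eta\gg\zeta\gg D\gg\bar w\gg w\gg\ell\gg\lambda\gg\delta=\frac1N.\tag{3}$$

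Each is the preceding one raised to a sufficiently large absolute power. The powers are chosen from left to right.

**(1) Labels.** Let $q=\lceil\eta^{-2}\rceil$. A *label* is a vector $v\in q^{-1}\mathbb Z^m$ with $0<|v_i|\le2L^2+1$ for all $i$. It represents a velocity of $PX$. The action producing that velocity is

$$I(x,v)=A(x)^{-1}(v-c(x)).$$

Let $\psi(t)=\min(1,\max(0,2-t))$ and $U'=(1-\beta)U$. The gate

$$\chi_v(x)=\psi\big(\operatorname{dist}(I(x,v),U')/\eta\big)$$

switches off labels that are infeasible at $x$.

**(2) Lanes.** Lemma 1 assigns to each label a periodic weight $\phi_v(z)\ge0$, which is large along a thin lane in direction $v$. Define

$$\rho(x,z)=1+\sum_v\chi_v(x)\phi_v(z),\qquad b(x,z)=\frac{c(x)+\sum_v\chi_v(x)\phi_v(z)\,v}{\rho(x,z)}.\tag{4}$$

Moving at velocity $v$ keeps $z$ in its lane, so executing the stored action does not erase it.

**(3) Tokens.** Let $\omega(\theta)=m^{-1/2}\sum_{j=2}^m\cos(j\theta)e_j$. With $z=Px/\lambda$, set

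$$\mu_\pm(x)=I\Big(x,\;b(x,z)+\eta\big[\pm e_1+\omega(z_1/\ell)\big]\Big).\tag{5}$$

The sign changes the speed of the phase $z_1/\ell$. By lingering at suitable phases, the controller obtains a weak push in any direction. The field $b$ nearly preserves the density $\rho$, so it has no traps, and weak pushes can move $z$ to any lane. Since $\lambda$ is small, this takes little physical time.

## 3 NUMBER OF TOKENS IN THE NOISY CASE

Noise limits what the state can store. We quantify this for the *point mass*

$$dX_t=a_t\,dt+\sigma\,dW_t,\qquad X_t\in\mathbb R^m,\quad U=\mathbb B.\tag{6}$$

A bank *follows commands to accuracy $\varepsilon$* if, for every initial state and every $v\in\mathbb B$, some controller achieves $\mathbb E\int_0^1|a_t-v|\,dt\le\varepsilon$. This quantity is the regret for the reward $-|a-v|$. Let $K_m(\varepsilon,\sigma)$ be the smallest size of such a bank when $h=0$.

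**Theorem 2.** *Let $m\ge1$, $0<\varepsilon\le1/40$ and $0<\sigma\le1$, and put*

$$K_0=\varepsilon^{-m}\min(1,\sigma/\varepsilon)^{2(m-1)}.$$

*There are an absolute constant $c_0>0$ and a constant $C_m$, depending only on $m$, such that*

$$c_0^m\,K_0\;\le\;K_m(\varepsilon,\sigma)\;\le\;C_m\big(K_0+\log(1/\varepsilon)\big).$$

*Proof.* See Appendix A.3.

The lower bound allows arbitrary Borel tokens and arbitrarily fast switching. For fixed $m\ge2$, the two theorems give the following picture as $\varepsilon\to0$, with $\sigma=\varepsilon^p$.

| Noise exponent | Smallest bank |
|---|---|
| $0\le p\le1$ | $\Theta(\varepsilon^{-m})$, as for a fixed grid |
| $1<p<\frac32+\frac1{2m-2}$ | $\Theta(\varepsilon^{-m+2(m-1)(p-1)})$ |
| $p\ge\frac32+\frac1{2m-2}$ | $O(\log(1/\varepsilon))$ |
| $p$ above an absolute constant | exactly $2$ |

For $m=1$, Theorem 2 requires $c_0/\varepsilon$ tokens at every positive noise level. Hence the condition $m\ge2$ in Theorem 1 is necessary. A single token never suffices, since it cannot follow both $e_1$ and $-e_1$.

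## 4 CONSEQUENCES FOR PRE-TRAINED TOKENS

**Does the entropy objective find a small universal bank?** The maxi-mix-mini-com objective of Anonymous (2027) is the expected discounted sum of

$$R=\mathcal H\Big(\sum_kw_k\pi_k\Big)-\alpha\sum_kw_k\mathcal H(\pi_k),\qquad0<\alpha<1.$$

Here the action densities $\pi_k$ and mixture weights $w_k$ depend on the state, and $\mathcal H$ is differential entropy. This objective makes the bank span the action space at every state, whereas the tokens of Theorem 1 nearly coincide at every state. The difference can be exponentially costly.

**Theorem 3.** *Consider the point mass with any $h>0$ and $\sigma\ge0$. Suppose $K$ components maximize this objective from every state, among all densities on $\mathbb B$. Whether they are executed by sampling or by their means, their regret on the task $r=\langle\theta,a\rangle$, $g=0$, $T=1$ is at least $1-\sqrt{2\log K/m}$, for every unit vector $\theta$.*

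In particular, regret $1/2$ requires $K\ge e^{m/8}$, however small the noise and time step are.

**Are fast decisions and sensitive tokens necessary?** A small bank needs both.

**Theorem 4.** *Suppose $K$ tokens follow commands to accuracy $\varepsilon$ on the noiseless point mass. If $h>0$, then $\lceil1/h\rceil\log K\ge m\log(1/\varepsilon)$. If $h=0$ and the tokens are $\Lambda$-Lipschitz, then $2K\ge(2(1+\Lambda)\varepsilon)^{-m}$.*

*Proofs.* See Appendix A.4.

Together with Theorem 2, this shows that polynomial requirements on the time step, Lipschitz constant and noise in Theorem 1 cannot be replaced by polylogarithmic ones.

## 5 DISCUSSION AND CONCLUSION

A frozen, reward-free bank can retain the value of every Lipschitz task with only two members. The number of actuators does not by itself force a large vocabulary. What matters is how much information the state can hold at scales that the reward does not resolve. For the point mass, Theorem 2 turns this into a rule for choosing $K$.

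**Limitations:** The exponent in Theorem 1 is large and has not been optimized, so the construction is not a recipe for current hardware. The dynamics must be control-affine and Lipschitz, which excludes rigid impacts. Eq. 2 contains the usual Grönwall factor, so the polynomial guarantee concerns bounded $\kappa T$. We show that a good downstream controller exists, but do not bound the cost of learning it. Theorem 2 concerns one system and leaves an additive logarithm. Theorem 3 concerns the unrestricted objective, and does not cover the Gaussian parametrization used in the experiments of Anonymous (2027).

## REFERENCES

Anonymous. Behavioral tokenization via maximum entropy mixture policies with minimum entropy components. Submitted to *ICLR*, 2027.

A. Bicchi, A. Marigo, and B. Piccoli. Feedback encoding for efficient symbolic control of dynamical systems. *IEEE Trans. Automatic Control*, 51, 2006.

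M. Briane and L. Hervé. Specific properties of the ODE's flow in dimension two versus dimension three. arXiv:2111.02090, 2021.

D. Burago, S. Ivanov, and A. Novikov. A survival guide for feeble fish. *St. Petersburg Math. J.*, 29, 2018.

R. Dadashi et al. Continuous control with action quantization from demonstrations. *ICML*, 2022.

S. Daneri and L. Székelyhidi. Non-uniqueness and h-principle for Hölder-continuous weak solutions of the Euler equations. *Arch. Ration. Mech. Anal.*, 224, 2017.

Z. Dong et al. ActionCodec2: A streaming action tokenizer. arXiv:2611.15490, 2026.

M. Egerstedt and R. Brockett. Feedback can reduce the specification complexity of motor programs. *IEEE Trans. Automatic Control*, 48, 2003.

G. Hedlund. Geodesics on a two-dimensional Riemannian manifold with periodic coefficients. *Ann. of Math.*, 33, 1932.

W. Jing, H. Tran, and Y. Yu. Effective fronts of polytope shapes. arXiv:1909.11067, 2019.

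N. Krasovskii and A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

N. Levitt and H. Sussmann. On controllability by means of two vector fields. *SIAM J. Control*, 13, 1975.

E. Ott, C. Grebogi, and J. Yorke. Controlling chaos. *Phys. Rev. Lett.*, 64, 1990.

N. Saldi, T. Linder, and S. Yüksel. Quantized stationary control policies in Markov decision processes. arXiv:1310.5770, 2013.

N. Sandell and M. Athans. Solution of some nonclassical LQG stochastic decision problems. *IEEE Trans. Automatic Control*, 19, 1974.

T. Seyde et al. Is bang-bang control all you need? Solving continuous control with Bernoulli policies. *NeurIPS*, 2021.

M. M. Sun, J. Kwon, B. Riviere, and T. Murphey. Value-preserving action quantization. arXiv:2610.17252, 2026.

## A APPENDIX

### A.1 Related Work

**Action quantization:** State-dependent codebooks were learned from demonstrations by Dadashi et al. (2022). The closest guarantees are those of Sun et al. (2026) and Dong et al. (2026). Our bank has large one-step covering error and small value loss, so it lies beyond the reach of the first bound. It does not contradict the second, because our controller does not need to recover from every error in a prescribed tolerance set.

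**Control with few primitives:** Levitt & Sussmann (1975) show that two vector fields can make a connected manifold controllable. That result concerns reachability, with no prescribed dynamics or cost to match. Egerstedt & Brockett (2003) and Bicchi et al. (2006) use feedback to shorten symbolic motion plans.

**Ideas used in the proofs:** Disjoint periodic lanes go back to Hedlund (1932). Jing et al. (2019) and Briane & Hervé (2021) use them to realize rational polytopes as sets of effective velocities. The fields $\phi_vv$ for $m\ge3$ are variants of the Mikado flows of Daneri & Székelyhidi (2017). Lemma 2 is a quantitative version of the volume-growth argument for weak control of incompressible flows (Burago et al., 2018). Selecting orbits by small perturbations is the idea of Ott et al. (1990), and our tracking rule is extremal aiming (Krasovskii & Subbotin, 1988). Encoding information in insignificant digits is classical in decentralized control (Sandell & Athans, 1974).

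### A.2 Proof of Theorem 1

Put $M=4\sqrt m L^2$ and $Q=qM$. The number $M$ bounds $|f+Ga|$, $|c|$, every label, and hence $|b|$. Both $M$ and $Q$ are at most fixed powers of $1/\eta$. Constants in $O(\cdot)$ are absolute.

For a fixed $x$, abbreviate $b(z)=b(x,z)$ and $\rho(z)=\rho(x,z)$. Call an absolutely continuous path *admissible* if $|\dot z-b(z)|\le\zeta$ almost everywhere.

#### A.2.1 Building the lanes

**Lemma 1.** *There are $\mathbb Z^m$-periodic, $O(w^{-2})$-Lipschitz weights $\phi_v:\mathbb R^m\to[0,1/w]$ such that each point lies in at most two supports. The nonzero weights at a point can be computed in $w^{-O(1)}$ operations. For every fixed $x$:*

*(a) Some periodic $w^{-3}$-Lipschitz field $\tilde b$ satisfies $|\tilde b-b|\le\zeta/2$ and $\operatorname{div}(\rho\tilde b)=0$.*

*(b) If $\chi_v(x)=1$, some admissible path satisfies $\int_0^S|b(z(s))-v|\,ds\le\eta S+1$ for all $S\ge0$.*

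The bounds on the weights imply that $1\le\rho\le3/w$ and, by the quotient rule, that $b$ is $w^{-3}$-Lipschitz jointly in $(x,z)$.

*Proof for $m\ge3$.* Split the coordinates into blocks of size $3$, $4$ or $5$, and write $z^{(j)}$ for block $j$. For each possible block $u\in\mathbb R^d$ of a label, draw an independent uniform offset $o_u\in[0,1]^d$, and set

$$\mathcal L_u=o_u+\mathbb Ru+\mathbb Z^d.$$

For $u\ne u'$, these sets come within $D$ only if $o_u-o_{u'}$ is within $D$, modulo $\mathbb Z^d$, of $\{squ+s'qu':s,s'\in[0,1]\}$. That set is covered by $O(Q^2/D^2)$ balls of radius $D$. Since $d\ge3$, the probability is $O(Q^2D)$. There are $O(Q^{10})$ pairs, so we can fix offsets for which all the sets in each block are $D$-separated. Define

$$\phi_v(z)=w^{-1}\psi\Big(\max_j\operatorname{dist}(z^{(j)},\mathcal L_{v^{(j)}})/w\Big).$$

Distinct labels differ in some block, so the supports are disjoint. The active label is found block by block, by checking polynomially many segments in the unit cube.

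Each $\phi_v$ is invariant under translation along $v$. Therefore $\operatorname{div}(\rho b)=\sum_v\chi_v\langle v,\nabla\phi_v\rangle=0$, which gives (a) with $\tilde b=b$. On the line $z^{(j)}(s)=o_{v^{(j)}}+sv^{(j)}$ we have $\phi_v=1/w$. If $\chi_v=1$, then $|b-v|\le2Mw\le\zeta$ there, which gives (b).

*Proof for $m=2$.* Now lanes must cross. We make one lane much narrower than the other at each crossing.

Let $\mathcal L_v=\{z:\langle qv^\perp,z\rangle\in o_v+\mathbb Z\}$, with independent uniform $o_v\in[0,1]$. A fixed point lies within $D$ of $\mathcal L_v$ with probability at most $2QD$. On the torus, each family consists of at most $Q$ closed lines. Two nonparallel families cross in at most $Q^2$ points, at an angle whose sine is at least $Q^{-2}$. A union bound over pairs and triples of labels gives offsets such that parallel lines are at least $D$ apart, and every crossing is at least $D$ from all lines but its own two. Strips of half-width $2\bar w$ about the lines then overlap only in pairs, within $O(Q^2\bar w)$ of a crossing.

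Order the labels. Along each closed line of $\mathcal L_v$, use arclength $y$ in direction $v$ and a normal coordinate $d$. Choose a piecewise cubic $C^1$ width $\varpi(y)\in[w,\bar w]$ with $|\varpi'|=O(\bar w/D)$ and $|\varpi''|=O(\bar w/D^2)$. Within $D/4$ of a crossing, it equals $w$ if $v$ is the smaller of the two labels, and $\bar w$ otherwise. In the strip, put

$$\phi_v=\varpi^{-1}\psi(|d|/\varpi),\qquad\tilde v=v+|v|\,d\,(\varpi'/\varpi)\,e_d,$$

where $e_d$ is the unit normal, and let $\phi_v=0$ elsewhere. For $H=\int_0^{d/\varpi}\psi(|t|)\,dt$ we have $\phi_v\tilde v=|v|(\partial_dH,-\partial_yH)$, which is divergence-free. Also $|\tilde v-v|=O(M\bar w/D)$ on the support. Replacing each $v$ by $\tilde v$ in the numerator of Eq. 4 therefore gives (a).

For (b), travel along a center line at velocity $v$. Outside the other supports, $|b-v|\le2M\bar w\le\zeta/2$. At a crossing where our lane is the narrow one, $|b-v|\le2Mw(1+1/\bar w)\le\zeta/2$. Both motions are admissible.

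At the remaining crossings we meet a strip of half-width $2w$ in some direction $v'$. Let $\nu$ be its unit normal with $\langle\nu,v\rangle>0$, so that $\langle\nu,v\rangle\ge1/(qQ)$. Within $\bar w$ of the crossing we have $\phi_v=1/\bar w$, and thus

$$\rho\,\langle\nu,b\rangle=\langle\nu,c\rangle+\langle\nu,v\rangle/\bar w\ge0.$$

Following $b+\zeta\nu$ takes us across the strip in time at most $4w/\zeta$. We then use one of the velocities $v\pm\frac\zeta2v'/|v'|$. This is admissible, moves away from the strip, and regains our center line in time $O(MQ^2w/\zeta^2)$. The whole detour lasts at most $\sqrt w$ and stays within $\bar w$ of the crossing. Detours are at least $D/(2M)$ apart in time, so the integral in (b) is at most $\zeta S+2M\sqrt w(1+2MS/D)\le\eta S+1$. □

We can now check that Eq. 5 defines a bank. The map $I(x,\cdot)$ is affine and $I(x,c(x))=0$, so $I(x,b)$ is a convex combination of points of $U'+2\eta\mathbb B$. As $|\omega|\le1$,

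$$\mu_\pm(x)\in U'+4L\eta\mathbb B\subset U'+(\beta/L)\mathbb B\subset U.$$

The tokens differ by at most $2L\eta\le\varepsilon$, are $\lambda^{-2}$-Lipschitz, and have the stated evaluation cost.

#### A.2.2 Reaching any lane

**Lemma 2.** *For every fixed $x$, any point of $\mathbb T^m=\mathbb R^m/\mathbb Z^m$ can be joined to any other by an admissible path of duration at most $S_0=w^{-O(1)}$.*

*Proof.* By Lemma 1(a) and Liouville's theorem, the flow $\Phi_s$ of $\tilde b$ preserves the probability measure $\nu$ proportional to $\rho\,dz$. Its density lies in $[1/R,R]$, where $R=3/w$.

Put $\Delta=w^3$ and $r_0=\zeta\Delta/4$. For $|y|\le r_0$, the path $\Phi_s(z)+sy/\Delta$ on $[0,\Delta]$ has velocity within $\zeta/2$ of $\tilde b$, so it is admissible. Hence all points of the compact sets

$$E_0=\{z\},\qquad E_{j+1}=\Phi_\Delta(E_j)+r_0\mathbb B$$

are reachable from $z$, those of $E_j$ at time $j\Delta$.

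Let $E\subset\mathbb T^m$ be compact, $E^+=E+r_0\mathbb B$ and $J=\lceil\sqrt m/r_0\rceil$. Take independent uniform $Z\in\mathbb T^m$ and $Y\in[0,1]^m$. The points $Z+iY/J$, $0\le i\le J$, are each uniform, and the first and last are independent. If the first is in $E$ and the last is not, one of the last $J$ points lies in $E^+\setminus E$. Thus $|E|\,|E^c|\le J\,|E^+\setminus E|$, and

$$\nu(E^+\setminus E)\ge\nu(E)\,\nu(E^c)/(JR^3).$$

While $\nu(E_j)\le1/2$, each step therefore multiplies it by at least $1+1/(2JR^3)$. Since $\nu(E_1)\ge(r_0/\sqrt m)^m/R$, it exceeds $1/2$ after $O(JR^3m\log(Rm/r_0))=w^{-O(1)}$ steps. The same argument in reversed time gives a set of measure above $1/2$ from which the target is reachable. The two sets intersect. □

Concatenate Lemmas 2 and 1(b), and lift the path to $\mathbb R^m$. Whenever $\chi_v(x)=1$, we obtain from every starting point an admissible path $z^*$ with

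$$\int_0^S|b(z^*(s))-v|\,ds\le2\eta S\qquad\text{for all }S\ge S_1:=(2MS_0+1)/\eta.\tag{7}$$

#### A.2.3 Steering in every direction with one bit

**Lemma 3.** *Let $|b_1|\le M$, $\theta_0\in\mathbb R$, and let $p\in\mathbb R^m$ be a unit vector. There are $\Delta\in[\ell/M,16\pi\ell/\eta]$ and $u:[0,\Delta]\to[-1,1]$ such that the solution of $\ell\dot\theta=b_1+\eta u$, $\theta(0)=\theta_0$, satisfies*

$$\frac\eta\Delta\int_0^\Delta\langle p,\,ue_1+\omega(\theta)\rangle\,ds\ge4\zeta.$$

*Proof.* The function $\varphi=\langle p,\omega\rangle$ is bounded by $1$. Over a period it has mean zero and mean square $(1-p_1^2)/(2m)$. Choose $u_0\in\{\pm\frac14,\pm\frac12\}$ such that $u_0p_1\ge|p_1|/4$ and $\gamma=b_1+\eta u_0$ satisfies $|\gamma|\ge\eta/8$. This is possible because the two candidates of the correct sign give values of $\gamma$ that differ by $\eta/4$.

Put $\xi=\eta/(8M)$, and define $\theta$ and $u$ by

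$$\ell\dot\theta=\frac{\gamma}{1+\xi\varphi(\theta)}=b_1+\eta u.$$

Then $\eta|u-u_0|\le2\xi|\gamma|\le\eta/2$, so $|u|\le1$. As $\varphi$ has mean zero, one full turn takes exactly $\Delta=2\pi\ell/|\gamma|$. Over this turn the time average of $u$ is $u_0$, and that of $\varphi(\theta)$ is $\xi(1-p_1^2)/(2m)$. The quantity in the lemma is therefore at least

$$\eta\Big(\frac{|p_1|}4+\frac{\xi(1-p_1^2)}{2m}\Big)\ge\frac{\eta\xi}{2m}\ge4\zeta.\qquad\square$$

#### A.2.4 Executing an arbitrary action

Let the *decision step* be $h$ if $h>0$, and $\delta$ if $h=0$. Fix a multiple $\tau\in[\lambda S_1,2\lambda S_1]$ of this step. Then $\tau\le\sqrt\lambda$.

**Lemma 4.** *For every $\bar a\in U$ there is a controller that, from every initial state, achieves $\mathbb E\int_0^\tau|a_t-\bar a|\,dt\le2L\beta\tau$.*

*Proof.* Round the initial state to a point $\bar x$ within distance $\delta$, in a fixed countable grid. This makes the choices below measurable. Write $b=b(\bar x,\cdot)$. Choose a label $v$ within $\sqrt m/q$ of $c(\bar x)+A(\bar x)(1-\beta)\bar a$. Then

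$$|I(\bar x,v)-(1-\beta)\bar a|\le\eta,\tag{8}$$

so $\chi_v(\bar x)=1$. Let $z^*$ be the path of Eq. 7, starting at $P\bar x/\lambda$. We will make $z(s)=PX_{\lambda s}/\lambda$ track it.

*Rescaled dynamics.* By Doob's inequality, $\sup_{t\le\tau}\sigma|W_t|\le\sqrt\delta$ except with probability $n\delta$. We work on this event. Then $|X_t-\bar x|\le3M\lambda S_1$, and $X$ moves at most $3\sqrt\delta$ within a decision step. If $k(s)=\pm1$ is the chosen sign, Eqs. 1 and 5 give

$$z(s)=z(0)+\int_0^s\Big(b(z)+\eta\big[ke_1+\omega(z_1/\ell)\big]\Big)ds'+\mathrm{err}(s),\qquad|\mathrm{err}(s)|\le\ell^2,\tag{9}$$

for $s\le\tau/\lambda$. Indeed, freezing the first argument of $b$ contributes $O(w^{-3}M\lambda S_1^2)$ to the error. Holding the action contributes $O(S_1\lambda^{-2}\sqrt\delta)$, noise contributes $\sqrt\delta/\lambda$, and errors in the estimates of $c$ and $A$ contribute $O(S_1L\delta)$. Their sum is below $\ell^2$ by Eq. 3.

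*Tracking rule.* The controller works in sweeps. At the starting time $s_0$ of a sweep, put $z_0=z(s_0)$ and $y=z_0-z^*(s_0)$. Apply Lemma 3 with the first coordinate of $b(z_0)$, the current phase $z_1(s_0)/\ell$, and $p=-y/|y|$ (any unit vector if $y=0$). At each decision, choose $k$ opposite in sign to the running integral $\int_{s_0}^s(k-u)$. This keeps that integral within $2\delta/\lambda\le\ell^2$ of zero. The next sweep starts at the first decision time after $s_0+\Delta$.

*Tracking error.* Let $O_w(\cdot)$ hide fixed powers of $1/w$, independent of the choice of $\ell$. During a sweep, both $z$ and $z^*$ move by $O_w(\ell)$, so $b$ changes by $O_w(\ell)$ along them. Since $\omega$ has no first coordinate, Eq. 9 gives $z_1=\ell\theta+O_w(\ell^2)$. Hence $\omega(z_1/\ell)=\omega(\theta)+O_w(\ell)$. The error at the next sweep is thus $y'=y+\Delta F$, where

$$F=\frac\eta\Delta\int_0^\Delta\big(ue_1+\omega(\theta)\big)ds+b(z_0)-b(z^*(s_0))+F_0+O_w(\ell),$$

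and $|F_0|\le\zeta$ because $z^*$ is admissible.

Suppose $|y|\le\sqrt\ell$, as holds initially. Then $\langle p,F\rangle\ge3\zeta-O_w(\sqrt\ell)\ge\zeta$ and $|F|\le1$, so

$$|y'|^2\le|y|^2-2\Delta\zeta|y|+\Delta^2.$$

If $|y|\ge\Delta/\zeta$, the error decreases. Otherwise $|y'|\le\Delta/\zeta+\Delta=O_w(\ell)\le\sqrt\ell$. By induction, $|z-z^*|\le2\sqrt\ell$ throughout.

*Action error.* Eq. 5 now gives $|a_t-I(\bar x,v)|\le L|b(z^*(t/\lambda))-v|+3L\eta$. By Eqs. 7 and 8, the time average of $|a_t-\bar a|$ is at most $6L\eta+L\beta$. The exceptional event adds at most $2Ln\delta$, and the total is below $2L\beta$. □

#### A.2.5 From actions to values

Let $V^0(x)$ be the optimal return without noise. Compare any controlled path of Eq. 1 with the noiseless path driven by the same realized actions. Grönwall's inequality and $\mathbb E\sup_{t\le T}|W_t|\le2\sqrt{nT}$ give

$$V^*(x)\le V^0(x)+2\sigma\sqrt{nT}\,(1+T)e^{\kappa T}.\tag{10}$$

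Fix a measurable open-loop control $a^*$, extended by zero after $T$, with noiseless trajectory $x^*$. Divide time into intervals of length $\tau$. On each interval, let $\bar a_t$ be the value of $a^*$ at an independent uniform time of that interval. Put

$$R_t=\int_0^tG(x_s^*)(\bar a_s-a_s^*)\,ds.$$

Freezing $G(x^*_s)$ at the left end of each interval changes $R_t$ by at most $2L^2M\tau T$. After freezing, the increments over full intervals are independent, centered and bounded by $2L^2\tau$. Doob's inequality gives $\mathbb E\sup_{t\le T}|R_t|=O(L^2M\sqrt\tau(1+T))$. Freezing $(t,x_t^*)$ in the same way gives

$$\Big|\mathbb E\int_0^T\big(r(t,x_t^*,\bar a_t)-r(t,x_t^*,a_t^*)\big)dt\Big|=O(M\tau(1+T)).$$

Condition on $\bar a$ and apply Lemma 4 on each interval. This yields $\mathbb E\int_0^T|a_t-\bar a_t|\,dt\le2L\beta(1+T)$. Moreover,

$$|X_t-x_t^*|\le\kappa\int_0^t|X_s-x_s^*|\,ds+L\int_0^t|a_s-\bar a_s|\,ds+|R_t|+\sigma|W_t|,$$

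so $\mathbb E\sup_{t\le T}|X_t-x_t^*|\le3L^2\beta(1+T)e^{\kappa T}$. Since $r$ and $g$ are 1-Lipschitz, the expected return is within $6L^2\beta(1+T)^2e^{\kappa T}$ of that of $a^*$. Some fixed realization of $\bar a$ does at least as well as this average. Taking the supremum over $a^*$, and using Eq. 10 and $7L^2\beta\le\varepsilon$, proves Theorem 1. □

### A.3 Proof of Theorem 2

The notation in this section is independent of Eq. 3.

#### A.3.1 Lower bound

Fix a bank that follows commands to accuracy $\varepsilon$. For $\frac12\le|v|\le1$, let

$$E_v=\{y:\min_k|\mu_k(y)-v|\le4\varepsilon\}.$$

We show that $E_v$ must occupy a definite fraction of space. Fix an initial state $x$ and a controller with $\mathbb E\int_0^1|a_t-v|\,dt\le\varepsilon$. Let $\nu(\cdot)=\int_0^1\Pr(X_t\in\cdot)\,dt$. Markov's inequality gives $\nu(E_v)\ge3/4$.

*Step 1: $E_v$ is thick near the trajectory.* Put $t_0=\frac1{100}\min(1,\sigma/\varepsilon)^2$ and $w=\sigma\sqrt{t_0}$. For a continuous $F:\mathbb R^m\to[0,1]$, the function $u_s(y)=\mathbb EF(y+sv+\sigma W_s)$ satisfies $|\nabla u_s|\le1/(\sigma\sqrt s)$. Itô's formula for $u_{t_0-s}(X_{t+s})$ gives

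$$\big|\mathbb EF(X_{t+t_0})-\mathbb Eu_{t_0}(X_t)\big|\le\int_0^{t_0}\frac{\mathbb E|a_{t+s}-v|}{\sigma\sqrt{t_0-s}}\,ds.$$

This bounds a total variation distance, so it also holds for $F=\mathbf 1_{E_v}$. Use this $F$, write $u=u_{t_0}$, and integrate over $t\in[0,1-t_0]$:

$$\int u\,d\nu\ge\tfrac34-t_0-2\varepsilon\sqrt{t_0}/\sigma\ge\tfrac12.$$

Hence $\nu(u\ge\frac14)\ge\frac14$.

Let $R=100\sqrt m(\varepsilon+\sigma)$, so that $\mathbb E|X_t-x-tv|\le R/100$. Let $Y$ be the compact set of points with $u\ge\frac14$ that lie within $R/10$ of the segment $[x,x+v]$. Then $\nu(Y)\ge\frac14-\frac1{10}=\frac3{20}$.

*Step 2: $Y$ is long.* Take the first coordinate along $v$, and let $Z\subset\mathbb R$ be the projection of $Y$. The function

$$\varphi(y)=\frac2{\sigma^2}\int_{-\infty}^ye^{-2|v|(y-y')/\sigma^2}\mathbf 1_Z(y')\,dy'$$

satisfies $|v|\varphi+\frac{\sigma^2}2\varphi'=\mathbf 1_Z$, $0\le\varphi\le1/|v|$ and $\int\varphi=|Z|/|v|$. Apply Itô's formula to an antiderivative of $\varphi$, first approximating $\mathbf 1_Z$ from above by continuous functions. We obtain

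$$\nu(Y)\le\mathbb E\int_0^1\mathbf 1_Z(X^1_t)\,dt\le\frac{|Z|+\varepsilon}{|v|}.$$

Since $|v|\ge1/2$ and $\varepsilon\le1/40$, it follows that $|Z|\ge1/20$.

*Step 3: volume count.* A maximal separated set provides at least $1/(240w)$ points $y_j\in Y$ whose first coordinates differ pairwise by more than $6w$. The Gaussian with mean $y_j+t_0v$ and covariance $w^2\mathrm{Id}$ gives $E_v$ mass at least $1/4$. Restrict to points within $3w$ of its mean in the first coordinate, and within $4w\sqrt m$ in norm. By Chebyshev's inequality, the remaining mass is at least $\frac14-\frac19-\frac1{16}\ge\frac1{16}$. The Gaussian density is at most $w^{-m}$, so this part of $E_v$ has volume at least $w^m/16$.

These parts are disjoint. They lie in $x+\mathcal C$, where $\mathcal C$ is the cylinder of radius $R$ around $[0,2v]$, extended by $R$ at both ends. Thus

$$|E_v\cap(x+\mathcal C)|\ge w^{m-1}/3840\qquad\text{for every }x.$$

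The formula for the volume of a ball gives $|\mathcal C|\le C^m(\varepsilon+\sigma)^{m-1}$ with $C$ absolute. Also $w/(\varepsilon+\sigma)\ge\frac1{20}\min(1,\sigma/\varepsilon)^2$. Averaging over $x$ in large balls shows that $E_v$ has lower density at least $c_1^m\min(1,\sigma/\varepsilon)^{2(m-1)}$, with $c_1>0$ absolute.

Finally, take $v$ uniform in the shell $\frac12\le|v|\le1$. Any fixed point belongs to $E_v$ with probability at most $2K(4\varepsilon)^m$. Fatou's lemma yields

$$2K(4\varepsilon)^m\ge c_1^m\min(1,\sigma/\varepsilon)^{2(m-1)}.\qquad\square$$

#### A.3.2 Upper bound

It suffices to obtain accuracy $C_m\varepsilon$ and then rescale $\varepsilon$. If $\sigma\ge\varepsilon$ or $m=1$, use a constant $\varepsilon$-net of $\mathbb B$. Otherwise put $w=\max(\sigma^2/\varepsilon,\varepsilon^3)\le\varepsilon$, and take an $\varepsilon$-net of at most $C_m\varepsilon^{-m}$ nonzero vectors in $\mathbb B$.

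*The bank.* For each net point $v$, take the lines parallel to $v$ through a grid of mesh $\varepsilon$ in $v^\perp$. Let $S_v$ be their union intersected with $(\sqrt m+4)\mathbb B$. Draw independent uniform offsets $o_v\in[0,1]^m$, and offer $v$ at all states within $w$ of $S_v+o_v+\mathbb Z^m$.

A fixed point is within $2w$ of this set with probability at most $C_m(w/\varepsilon)^{m-1}$. The number of such $v$ is a sum of independent indicators with mean at most $C_m(K_0+1)$. Apply Chernoff's bound and a union bound over a $w$-net of the torus, which has at most $C_m\varepsilon^{-3m}$ points. For some offsets, every state is offered at most $C_m(K_0+\log(1/\varepsilon))$ actions. List these in a fixed order, pad the list with zeros, and add the $2m$ constant tokens $\pm e_i$.

*The controller.* Round the command to a net point $v$. Choose a copy of $S_v$ centered within $\sqrt m$ of the initial state $x$, and a line of that copy within $\sqrt m\,\varepsilon$ of $x$. Let $Y_t$ be the orthogonal displacement of $X_t$ from this line. Until $|X_t-x|$ reaches $3$, act as follows. If $|Y_t|\le w$, play $v$, which is on offer. Otherwise play an action $a\in\{\pm e_i\}$ with $\langle a,Y_t\rangle\le-|Y_t|/\sqrt m$. A weak solution exists by Girsanov's theorem. The probability of stopping before time $1$ is at most $m\sigma^2\le m\varepsilon$.

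The function $\Phi=\sqrt{w^2+|Y|^2}$ has Laplacian at most $m/w$. Its derivative along the chosen action is $0$ when $|Y|\le w$, and at most $-1/\sqrt{2m}$ otherwise. By Itô's formula, the expected time with $|Y_t|>w$ before stopping is at most

$$\sqrt{2m}\Big(\Phi(Y_0)+\frac{m\sigma^2}{2w}\Big)\le C_m\varepsilon.$$

At all other times before stopping, the action is exactly $v$. □

### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $\pi$ be the mixture, and $\mathcal I$ the mutual information between index and action. As Anonymous (2027) observe, $R=(1-\alpha)\mathcal H(\pi)+\alpha\mathcal I$. Hence $R\le(1-\alpha)\log|\mathbb B|+\alpha\log K$. Partitioning $\mathbb B$ into $K$ cells of equal volume attains this bound at every state, so a maximizer attains it at every state too. Its mixture is therefore uniform and its weights equal $1/K$. Consequently $\pi_k\le K/|\mathbb B|$.

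For $a$ uniform in $\mathbb B$,

$$\mathbb E\langle\theta,a\rangle^{2j}=\frac{(2j-1)!!}{(m+2)(m+4)\cdots(m+2j)},\qquad\text{so}\qquad\mathbb Ee^{t\langle\theta,a\rangle}\le e^{t^2/(2m)}.$$

By Jensen's inequality, the mean $\bar a$ of any component satisfies $e^{t\langle\theta,\bar a\rangle}\le Ke^{t^2/(2m)}$. Optimizing over $t$ gives $\langle\theta,\bar a\rangle\le\sqrt{2\log K/m}$. This bounds the expected reward rate at every step, while the constant action $\theta$ earns $1$. □

*Proof of Theorem 4.* If $h>0$, there are at most $K^{\lceil1/h\rceil}$ possible displacements $X_1-x$ from a given $x$. They must form an $\varepsilon$-cover of $\mathbb B$, which needs at least $\varepsilon^{-m}$ points.

If $h=0$, the function $d_v(y)=\min_k|\mu_k(y)-v|$ is $\Lambda$-Lipschitz. A controller following $v$ has $\mathbb E|X_t-x-tv|\le\varepsilon$, so

$$\int_0^1d_v(x+tv)\,dt\le(1+\Lambda)\varepsilon\qquad\text{for all }x,v.$$

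Average over uniform $v\in\mathbb B$ and over $x$ in increasingly large balls. This gives $\inf_y\mathbb E_vd_v(y)\le(1+\Lambda)\varepsilon$. But $K$ balls of radius $(2K)^{-1/m}$ cover at most half of $\mathbb B$, so $\mathbb E_vd_v(y)\ge\frac12(2K)^{-1/m}$ for every $y$. Combining the two bounds proves the claim. □
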